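# The Price of Quadrature in Regularized Saddle-Free Newton

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Saddle-Free Newton (R-SFN) multiplies the gradient by $(H^2+\lambda^2I)^{-1/2}$, where $H$ is the Hessian. Simpson and Becker proposed computing this product with an $N$-node quadrature rule and a Krylov solver. They asked which rule is best and how these approximations affect the method. We study both questions for the noise-free iteration, on objectives with a bounded and Lipschitz Hessian.

Consider deterministic rules whose nodes and weights depend on the iterate only through the gradient norm. We show that the best worst-case number of iterations for reaching gradient norm $\epsilon$ is $\Theta(\epsilon^{-(6N-1)/(4N-1)})$. For small $\epsilon$, our bounds match in every problem parameter, uniformly in $N$. One node gives $\epsilon^{-5/3}$, two give $\epsilon^{-11/7}$, and the rate $\epsilon^{-3/2}$ takes $\Theta(\log(1/\epsilon))$ nodes. In contrast, a single random node achieves $\mathcal O(\epsilon^{-3/2}\sqrt{\log(1/\epsilon)})$ in expectation.

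For the Krylov solver, a subspace of dimension $r$ built from $H^2$ needs $\Omega(\epsilon^{-2}/r)$ iterations on some convex objective. Finally, every deterministic implementation that computes the R-SFN step to a small relative residual, using Hessian-vector products at the iterates, needs $\Omega(\epsilon^{-2})$ products in high dimension. This order is attained, and it is that of gradient descent.

# 1 Introduction

Our task is to find a point with $\|\nabla f(x)\|\le\epsilon$ for the possibly non-convex problem

$$\min_{x\in\mathbb R^n}f(x).\tag{1}$$

Write $g_k$ and $H_k$ for the gradient and Hessian at $x_k$, and $M$ for a Lipschitz constant of the Hessian. Without noise, the R-SFN method of [Simpson and Becker, 2023] is

$$x_{k+1}=x_k-\left(H_k^2+M\|g_k\|I\right)^{-1/2}g_k.\tag{2}$$

To avoid an eigendecomposition, its authors discretize the identity $A^{-1/2}=\frac2\pi\int_0^\infty(t^2I+A)^{-1}dt$. The iteration then takes the form

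$$x_{k+1}=x_k-\sum_{i=1}^Nw_i\left(H_k^2+\sigma_iI\right)^{-1}g_k,\qquad \sigma_i>0,\tag{3}$$

and the linear systems are solved in a Krylov subspace of $H_k^2$. They leave open the choice of quadrature rule and the effect of both approximations.

We allow the weights $w_i$ and shifts $\sigma_i$ to be arbitrary functions of $\|g_k\|$, so the regularization and the step-size are also free. Let $L$ bound the Hessian and let $\Delta$ bound the initial optimality gap. Our main result is that, for small $\epsilon$, the best worst-case iteration count of eq. (3) is

$$\Theta\left(\frac{\Delta\sqrt M}{\epsilon^{3/2}}\left(\frac{L}{\sqrt{M\epsilon}}\right)^{\frac1{4N-1}}\right),\tag{4}$$

with absolute constants.

Section 3 proves the lower bound with examples in at most two dimensions. It also shows that, for fixed $N$, a rule that reproduces eq. (2) along flat directions is polynomially suboptimal. Section 4.1 gives an explicit rule attaining eq. (4), and Section 4.2 shows that randomization does better. Section 5 turns to the Krylov solver and the total number of Hessian-vector products.

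## 1.1 A Motivating Example

The following informal calculation, which ignores constants, explains the exponent for one node. Consider the step $-\lambda(H^2+\lambda^2I)^{-1}g$.

On a linear slope with gradient $\epsilon$, each step gains $\epsilon^2/\lambda$. This favors a small $\lambda$.

Now take a valley with transverse curvature $L$. Let the gradient be $\epsilon$ across the valley and $\gamma\le\epsilon$ along it. The step removes only a fraction $\lambda/L$ of the transverse gradient, while it travels a distance $\gamma/\lambda$ along the valley. Over that distance, a bend in the valley can restore $M(\gamma/\lambda)^2$ of transverse gradient. When $\gamma^2=\epsilon\lambda^3/(LM)$, the two effects cancel. The gradient then never shrinks, and each step gains $\gamma^2/\lambda=\epsilon\lambda^2/(LM)$. This favors a large $\lambda$.

The two gains balance at $\lambda=(LM\epsilon)^{1/3}$, which predicts $\Delta(LM)^{1/3}\epsilon^{-5/3}$ iterations. With more nodes, the curvature of the valley is placed in a gap between them.

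## 1.2 Related Work

Taking the absolute value of the Hessian was popularized by [Dauphin et al., 2014]. Near a non-degenerate saddle, [Paternain et al., 2019] showed that such a step shrinks the gradient along positive curvature and nearly doubles it along negative curvature. Our potential function is a global form of their observation. Regularization by $\sqrt{M\|g\|}$ comes from the convex theory of [Mishchenko, 2023] and [Doikov and Nesterov, 2024].

The closest work is [Simpson and Becker, 2023] and its revision [Simpson and Becker, 2026]. The revision computes the step by Lanczos function approximation. It proves an $\mathcal O(\epsilon^{-3/2})$ iteration bound for the exact step supplemented with negative curvature steps. Our examples for Theorems 1 and 5 have positive semi-definite Hessians along the slow trajectory, so such a supplement would never be triggered there.

Cubic Newton attains the order $\epsilon^{-3/2}$ [Nesterov and Polyak, 2006], and no second-order method improves on it in high dimension [Carmon et al., 2020]. Regularized Newton methods that test for negative curvature attain this order, exactly or up to a logarithm [Royer et al., 2020], [Gratton et al., 2023], [Zhou et al., 2025]. The first and last of these use $\tilde{\mathcal O}(\epsilon^{-7/4})$ Hessian-vector products. Building slow examples by prescribing derivatives along a trajectory follows [Cartis et al., 2010], who obtained the exponent 2 for gradient descent and Newton's method. Our restriction on the coefficients resembles the oblivious first-order model of [Arjevani and Shamir, 2016].

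When the goal is accuracy, quadrature for matrix square roots is well understood and is tied to Zolotarev's rational approximants [Hale et al., 2008]. Geometrically spaced nodes go back to [Newman, 1964], and our sign-counting step is the classical alternation argument of de la Vallée Poussin. We measure a rule by the iteration count of the resulting method, and we know of no earlier tight bound for this criterion.

For a single indefinite linear system, the matrix-vector complexity is linear in the condition number, even with randomization [Dereziński et al., 2026]. This does not bound the cost of a whole run, in which hard systems might be rare or share information. Theorem 6 provides such a bound, using the resisting oracle technique of [Nemirovski and Yudin, 1983]. The oscillation behind Theorem 5 is modeled on the two-step cycles studied by [Akaike, 1959] and [Forsythe, 1968].

| Rule | Worst-case iterations | Result |
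|---|---|---|
| Fixed positive nodes and weights, step-size at most 1 | $\Omega(\epsilon^{-2})$ | Corollary 1 |
| Best rule with $N$ nodes | $\Theta(\epsilon^{-(6N-1)/(4N-1)})$ | Theorems 1, 3 |
| Best rule with $N$ nodes plus a gradient step | $\Theta(\epsilon^{-(6N+2)/(4N+1)})$ | Theorems 1, 3 |
| Any rule, Krylov dimension $r$ in $H^2$ | $\Omega(\epsilon^{-2}/r)$ | Theorem 5 |
| One random node | $\mathcal O(\epsilon^{-3/2}\sqrt{\log(1/\epsilon)})$ expected | Theorem 4 |

Table 1: Iteration bounds. The first four rows concern rules in the sense of Definition 1.

# 2 Preliminaries

Norms are Euclidean or induced by the Euclidean norm. Scalar functions act on symmetric matrices through their eigenvalues. The letters $c$ and $C$ denote positive absolute constants. A *problem* is a pair $(f,x_0)$, in any dimension, that satisfies the following.

**Assumption 1: Problem Class**

The objective is $C^3$, with $\|\nabla^2f\|\le L$ and $\|\nabla^3f\|\le M$ everywhere, and $f(x_0)-\inf f\le\Delta$.

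Let $T$ be the first index with $\|g_T\|\le\epsilon$, and put $s_k=x_{k+1}-x_k$. **Throughout, $\epsilon$ is below a positive threshold that depends only on $L$, $M$ and $\Delta$.** We set

$$\kappa=\frac L{\sqrt{M\epsilon}},\qquad K_m=\frac{\Delta\sqrt M}{\epsilon^{3/2}}\,\kappa^{\frac1{2m-1}}.$$

**Definition 1: Rule**

A rule assigns to each $G>0$ a continuous even function $\phi_G:\mathbb R\to\mathbb R$, called a filter. The assignment is arbitrary and may use $L,M,\Delta,\epsilon$. The associated iteration is

$$x_{k+1}=x_k-\phi_{\|g_k\|}(H_k)\,g_k.$$

The rule has *degree $m$* if every filter can be written as $P(\mu^2)/R(\mu^2)$, for real polynomials with $\deg P\le(m-1)/2$, $\deg R\le m/2$, and $R>0$ on $[0,\infty)$.

Equation (3) has degree $2N$, whatever the signs of its weights. Adding a multiple of $g_k$ to the step gives degree $2N+1$. Degree 1 is gradient descent, and $K_1=L\Delta/\epsilon^2$ is its classical complexity.

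To keep our examples bounded below, we fix a smooth, convex, non-decreasing function $\Lambda$ with

$$\Lambda(u)=u\ \text{ for }u\ge-\tfrac\Delta4,\qquad\Lambda\ge-\tfrac\Delta2,\qquad0\le\Lambda'\le1,\qquad|\Lambda''|\le\tfrac C\Delta,\qquad|\Lambda'''|\le\tfrac C{\Delta^2}.$$

A mollification of $\max\{u,-\Delta/2\}$ has these properties.

# 3 Slow Convergence

All of our examples hold the gradient norm at exactly $2\epsilon$, so the rule keeps using one filter. In this section we write $G=2\epsilon$, $\phi=\phi_G$ and $\psi(\mu)=\mu\phi(\mu)$. We first deal with filters whose steps are too short or too long.

**Lemma 1: One-Dimensional Examples**

In each case below there is a one-dimensional problem with $|g_k|=G$ and $H_k\ge0$ for the stated $k$.

1. If $\phi(0)\le A$ with $A>0$, this holds for all $k\le\Delta/(4AG^2)$.
2. If $\psi(\mu)\in\{0,2\}$ for some $\mu\in(0,L]$, it holds for all $k$.
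3. If $\phi(0)\ge2\pi/\sqrt{MG}$, it holds for all $k$.

In the first two cases the objective is convex.

**Proof**

For part 1, take $f(x)=\Lambda(Gx)$ and $x_0=0$. While $Gx_k\ge-\Delta/4$, we have $g_k=G$ and $H_k=0$, and a step lowers $Gx_k$ by at most $AG^2$.

For part 2, let $x_0=G/\mu$ and $u(x)=\mu(x^2-x_0^2)/2$. If $G^2/\mu\le\Delta$, take $f=u$. Otherwise take $f=\Lambda\circ u$. In that case $\mu<G^2/\Delta$, and $|u'|\le G$ wherever $u<0$. The chain rule then gives $|f''|\le CG^2/\Delta\le L$ and $|f'''|\le CG^3/\Delta^2\le M$. In both cases $f=u$ near $\pm x_0$, so each step multiplies the iterate by $1-\psi(\mu)=\pm1$.

For part 3, let $\ell=G\phi(0)$, so that $2\pi/\ell\le\sqrt{M/G}$. Choose an integer multiple $\omega$ of $2\pi/\ell$ in $[\frac12\sqrt{M/G},\sqrt{M/G}]$. Then $f(x)=(G/\omega)\sin\omega x$ and $x_0=0$ satisfy Assumption 1. The iterates are $x_k=-k\ell$, with $g_k=G$ and $H_k=0$. ▲

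The next lemma constructs the bending valley of Section 1.1.

**Lemma 2: Repeating Derivatives**

Let $g,s\in\mathbb R^2$ with $\|g\|=G$ and $s\ne0$, and let $0\preceq H\preceq(L/5)I$. Suppose that

$$\|Hs\|\le M\|s\|^2/40\qquad\text{and}\qquad\|Hs\|\,\|s\|\le\Delta.$$

Then there is a problem with $x_0=0$ such that $\nabla f(ks)=g$ and $\nabla^2f(ks)=H$ for every integer $k\ge0$ with $k|\langle g,s\rangle|\le\Delta/4$.

**Proof**

Use orthonormal coordinates $z=(z_1,z_2)$ in which $s=(\|s\|,0)$. With $\omega=2\pi/\|s\|$, define

$$f(z)=\Lambda(\langle g,z\rangle)+\tfrac12H_{22}z_2^2+\frac{H_{11}(1-\cos\omega z_1)+H_{12}\sin\omega z_1\sin\omega z_2}{\omega^2}.$$

At each point $ks$, the last two terms together have gradient zero and Hessian $H$. This gives the stated derivatives, and it remains to check Assumption 1.

Put $\rho=\|Hs\|/\|s\|=(H_{11}^2+H_{12}^2)^{1/2}\le L/5$. Since $2\sin a\sin b=\cos(a-b)-\cos(a+b)$, the $j$-th derivative of $\sin a\sin b$ has norm at most $2^{j/2}$. Hence the fraction has second derivative at most $3\rho$, and third derivative at most

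$$\omega\left(|H_{11}|+2\sqrt2|H_{12}|\right)\le3\omega\rho=6\pi\|Hs\|/\|s\|^2\le M/2.$$

Therefore $\|\nabla^2f\|\le4L/5+CG^2/\Delta\le L$ and $\|\nabla^3f\|\le M/2+CG^3/\Delta^2\le M$. Finally, $f(0)=0$ and $f\ge-\Delta/2-\rho/\omega^2\ge-\Delta$. ▲

One filter serves both as the comparison function for the lower bound and as the optimal method. Given $m\ge2$, $\lambda>0$ and $0<q\le1/2$, put $t_j=\lambda q^{-j}$ and

$$\phi^*(\mu)=\frac12\sum_{\substack{0\le j\le m-2\\ j\text{ even}}}\frac{t_j}{\mu^2+t_j^2}\;+\;\begin{cases}0,&m\text{ even},\\ 1/(4t_{m-1}),&m\text{ odd}.\end{cases}\tag{5}$$

This filter has degree $m$. We write $\psi^*(\mu)=\mu\phi^*(\mu)$.

**Lemma 3: Geometric Filter**

For $|\mu|\le t_{m-1}$ and $0\le j\le m-1$, the following hold.

1. $0<\phi^*(\mu)\le1/\max\{\lambda,|\mu|\}$.
2. $\phi^*(\mu)\ge1/(4\lambda)$ if $|\mu|\le\lambda$, and $\phi^*(\mu)\ge q/(4|\mu|)$ otherwise.
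3. $\psi^*(t_j)\ge1/4$ for even $j$, and $\psi^*(t_j)\le2q$ for odd $j$.

**Proof**

By symmetry and continuity, take $\mu>0$. Let $u_j=\min\{\mu/t_j,t_j/\mu\}$. The term with index $j$ contributes $u_j/(2+2u_j^2)$ to $\psi^*(\mu)$. For odd $m$, give the constant term the index $m-1$; it contributes $u_{m-1}/4$. Thus each even $j\le m-1$ contributes between $u_j/4$ and $\min\{1/4,u_j/2\}$.

Summing $u_j\le\mu/t_j$ gives $\phi^*\le2/(3\lambda)$. On each side of $\mu$, the nearest even node contributes at most $1/4$, and the others contribute at most $\frac12(q^2+q^4+\cdots)\le1/6$. So $\psi^*\le5/6$, which proves part 1.

The index $j=0$ gives the first bound in part 2. For $\lambda<\mu\le t_{m-1}$, some even $j\le m-1$ has $u_j\ge q$, which gives the second.

At an even node $t_j$ we have $u_j=1$. At an odd node the contributions total at most $q/(1-q^2)\le2q$. This proves part 3. ▲

**Theorem 1: Quadrature Lower Bound**

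For every $m\ge2$ and every rule of degree $m$, there is a problem in at most two dimensions on which $\|g_k\|=2\epsilon$ and $H_k\succeq0$ for all $k\le cK_m$. In particular, $T>cK_m$.

**Proof**

Set

$$q=\left(25MG/L^2\right)^{\frac1{2m-1}},\qquad\lambda=\sqrt{MG/q}.$$

Then $t_{m-1}=L/5$ and $\lambda\ge\frac15\sqrt{M\epsilon}\,\kappa^{1/(2m-1)}$. It therefore suffices to reach $c\Delta\lambda/G^2$ iterations.

If $\phi(0)\le30/\lambda$, part 1 of Lemma 1 does this. So assume $\phi(0)>30/\lambda$. If $q>1/2$, then $\phi(0)>30/\sqrt{2MG}$, and part 3 applies. So assume $q\le1/2$. By part 2 and continuity, we may also assume that $0<\psi<2$ on $(0,L]$.

We claim that $\psi(t_j)\le16q$ for some odd $j\le m-1$. If not, Lemma 3 shows that $\phi-8\phi^*$ is positive at $0$, negative at each even node, and positive at each odd node. It then alternates in sign over $0<t_0<\dots<t_{m-1}$, so it has $m$ positive zeros. But its numerator is a non-zero polynomial in $\mu^2$ of degree at most $\lfloor(m-1)/2\rfloor+\lfloor m/2\rfloor=m-1$. This proves the claim.

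Let $\mu=t_j$ be such a node, so that $\lambda/q\le\mu\le L/5$. Define

$$H=\operatorname{diag}(0,\mu),\qquad\gamma=\frac{30G}{\lambda\phi(0)}<G,\qquad g=\left(\gamma,\sqrt{G^2-\gamma^2}\right),\qquad s=-\phi(H)g.$$

The first coordinate of $s$ has size $30G/\lambda$. The second has size at most $16qG/\mu\le16q^2G/\lambda\le4G/\lambda$. Using $MG=q\lambda^2$, we get

$$\|Hs\|\le16qG\le\frac M{40}\left(\frac{30G}\lambda\right)^2\le\frac{M\|s\|^2}{40},\qquad\|Hs\|\,\|s\|\le\frac{CG^{3/2}}{\sqrt M}\le\Delta.$$

Lemma 2 applies. On its objective the iterates are $x_k=ks$, with gradient $g$ and Hessian $H$, as long as $k|\langle g,s\rangle|\le\Delta/4$. Finally,

$$|\langle g,s\rangle|\le\frac{G^2}\lambda\left(\frac{900}{\lambda\phi(0)}+16q^2\right)\le\frac{34G^2}\lambda,\tag{6}$$

which gives the result. ▲

The proof gives stronger bounds for two natural kinds of rule.

**Corollary 1: Conventional Rules**

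1. Fix positive quadrature nodes $\nu_i$ and weights $w_i$, independent of $G$ and $\epsilon$. With any regularization $\lambda(G)$ and step-size $\eta(G)\in(0,1]$, the rule $\eta\sum_iw_i/(\mu^2+\nu_i^2+\lambda^2)$ needs $\Omega(\epsilon^{-2})$ iterations on a convex problem.
2. Fix $m\ge2$ and $\theta\in(0,1]$. A rule of degree $m$ with $\phi_G(0)\ge\theta/\sqrt{MG}$ needs $c\,\theta\kappa^{1/(2m-1)}K_m$ iterations on some problem, once $\epsilon$ is also small in terms of $m$ and $\theta$.

**Proof**

For part 1, apply Lemma 1 with $A=\sum_iw_i/\nu_i^2$. For part 2, use the notation of Theorem 1. We have $\lambda\phi(0)\ge\theta/\sqrt q$, and $q\to0$ as $\epsilon\to0$. So either part 2 of Lemma 1 applies, or eq. (6) holds with its bracket at most $916\sqrt q/\theta$. Since $q^{-1/2}\ge c\kappa^{1/(2m-1)}$, the result follows. ▲

Part 1 includes Gauss–Laguerre quadrature of any fixed order, the rule used in [Simpson and Becker, 2023]. Part 2 includes every rule that matches eq. (2) within a constant factor at zero curvature.

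# 4 Convergence

A filter of low degree approximates eq. (2) poorly over most of the spectrum, so we cannot treat it as a small error. We work from parts 1 and 2 of Lemma 3 instead. The same argument handles random filters, and we write $\mathbb E_k$ for expectation given the history up to $x_k$.

**Assumption 2: Admissible Filters**

There are constants $q_*,\lambda_*>0$ with the following property. For each $k<T$, the norm $G_k=\|g_k\|$ determines numbers $q_k\in[q_*,1]$ and $\lambda_k\ge\lambda_*$ with $q_k\lambda_k^2=MG_k$. The step is $s_k=-\phi_k(H_k)g_k$, where for $|\mu|\le L$:

1. $0\le\phi_k(\mu)\le1/\max\{\lambda_k,|\mu|\}$ for every outcome.
2. $\mathbb E_k\phi_k(\mu)\ge1/(4\lambda_k)$ if $|\mu|\le\lambda_k$, and $\mathbb E_k\phi_k(\mu)\ge q_k/(4|\mu|)$ otherwise.

Define $\delta_k=\langle g_k,\phi_k(H_k)g_k\rangle$ and $d_k=\mathbb E_k\delta_k$.

**Lemma 4: Descent**

Under Assumption 2, $\|s_k\|^2\le\delta_k/\lambda_k$ and $f(x_{k+1})\le f(x_k)-\delta_k/3$.

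**Proof**

Part 1 of the assumption gives $\|s_k\|^2\le\delta_k/\lambda_k$ and $\langle H_ks_k,s_k\rangle\le\delta_k$. It also gives $M\|s_k\|\le MG_k/\lambda_k\le\lambda_k$. Taylor's theorem now bounds the change in $f$ by $-\delta_k+\delta_k/2+\delta_k/6$. ▲

This decrease can be tiny when the gradient lies along strong curvature. Such a step shrinks the gradient along positive curvature and enlarges it along negative curvature. We count both effects as progress.

Let $\chi$ equal $0$ on $(-\infty,0]$ and $1$ on $[\lambda_*/2,\infty)$. In between, let $\chi'$ be the symmetric tent of height $4/\lambda_*$. Define

$$\Psi(H,g)=\|\chi(H)g\|-\|\chi(-H)g\|.$$

We need two standard facts about symmetric matrices $X$ and $Y$. The first is

$$\|\chi(X)-\chi(Y)\|\le(4/\lambda_*)\|X-Y\|.\tag{7}$$

Indeed, a centered tent has a non-negative Fourier transform. So $\chi'(t)=\int e^{i\omega t}d\nu(\omega)$ for a measure $\nu$ of total variation $4/\lambda_*$. Integrating in $t$ and using $\|e^{i\omega X}-e^{i\omega Y}\|\le|\omega|\|X-Y\|$ gives eq. (7).

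The second is the Davis–Kahan inequality [Bhatia, 1997, Theorem VII.3.1]. For $a<b$, the spectral projectors satisfy

$$\left\|\mathbf 1_{(-\infty,a]}(X)\,\mathbf 1_{[b,\infty)}(Y)\right\|\le\|X-Y\|/(b-a).\tag{8}$$

**Lemma 5: Signed Potential**

Under Assumption 2, for $k<T$,

$$\mathbb E_k\Psi(H_{k+1},g_{k+1})\le\Psi(H_k,g_k)-\frac{q_kG_k}{16}+\frac{358Md_k}{\lambda_*}.$$

**Proof**

Drop the index $k$, and mark the next iterate with a prime. Let $\psi(\mu)=\mu\phi(\mu)$ and $h=g+Hs=(I-\psi(H))g$. The factor $1-\psi(\mu)$ lies in $[0,1]$ for $\mu\ge0$, and in $[1,2]$ for $\mu\le0$.

Split each vector as $v=v^-+v^0+v^+$, according to the eigenvalues of $H$ in $(-\infty,-\lambda)$, $[-\lambda,\lambda]$ and $(\lambda,\infty)$. Assumption 2 gives

$$\|g^0\|^2\le4\lambda d,\qquad\|h^0\|\le4\sqrt{\lambda d},\qquad\|h^+\|+\|h^-\|\le3G.\tag{9}$$

We pass from $(H,g)$ to $(H',g')$ in three steps.

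*From $g$ to $h$.* Comparing eigenvalue by eigenvalue,

$$\|\chi(H)g\|^2-\|\chi(H)h\|^2\ge\langle g^+,|\psi|(H)g^+\rangle,$$

$$\|\chi(-H)h\|^2-\|\chi(-H)g\|^2\ge2\langle g^-,|\psi|(H)g^-\rangle.$$

The two norms in the first line sum to at most $2G$, and those in the second to at most $3G$. Also $\mathbb E|\psi(\mu)|\ge q/4$ for $|\mu|>\lambda$. Hence

$$\mathbb E\Psi(H,h)-\Psi(H,g)\le-\frac q{8G}\left(G^2-\|g^0\|^2\right)\le-\frac{qG}8+\frac{Md}{2\lambda}.\tag{10}$$

*From $H$ to $H'$.* Let $e=\|H'-H\|$ and $Z=\chi(H')-\chi(H)$. By Lemma 4 and Jensen's inequality, $\mathbb Ee\le M\sqrt{d/\lambda}$. We bound $Z$ on each part of $h$.

- Equation (7) gives $\|Zh^0\|\le4e\|h^0\|/\lambda_*$.
- We have $\chi(H)h^+=h^+$ and $0\le1-\chi\le\mathbf 1_{(-\infty,\lambda/2]}$. So eq. (8) gives $\|Zh^+\|\le2e\|h^+\|/\lambda$.
- We have $\chi(H)h^-=0$ and $0\le\chi\le\mathbf 1_{[0,\infty)}$. So eq. (8) gives $\|Zh^-\|\le e\|h^-\|/\lambda$.

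The same bounds hold for $-H$ and $-H'$, with $h^+$ and $h^-$ exchanged. By eq. (9) and $MG=q\lambda^2$,

$$\mathbb E\left[\Psi(H',h)-\Psi(H,h)\right]\le\frac{32Md}{\lambda_*}+9\sqrt{qG\cdot\frac{Md}\lambda}\le\frac{32Md}{\lambda_*}+\frac{qG}{16}+\frac{324Md}\lambda.\tag{11}$$

*From $h$ to $g'$.* We have $\|g'-h\|\le M\|s\|^2/2$, and $\Psi$ is 2-Lipschitz in its second argument. This step adds at most $Md/\lambda$ in expectation.

Adding this to eqs. (10) and (11), and using $\lambda\ge\lambda_*$, proves the lemma. ▲

**Theorem 2: Global Complexity**

Under Assumptions 1 and 2,

$$\mathbb ET\le\frac{16}{q_*\epsilon}\left(2\sqrt{2L\Delta}+\frac{1074M\Delta}{\lambda_*}\right).$$

If also $q_*\lambda_*^2=M\epsilon$ and $\lambda_*\le M\sqrt{\Delta/L}$, then $\mathbb ET\le C\Delta\lambda_*/\epsilon^2$.

**Proof**

By Lemma 4, the objective is non-increasing and $\sum_{k<T}\delta_k\le3\Delta$. Since the gradient is $L$-Lipschitz, $|\Psi(H_k,g_k)|\le\|g_k\|\le\sqrt{2L\Delta}$ for $k\le T$. Sum Lemma 5 over $k<\min\{T,K\}$, take expectations, and use $q_kG_k\ge q_*\epsilon$. Letting $K\to\infty$ gives the first bound. Under the extra conditions, $\sqrt{L\Delta}\le M\Delta/\lambda_*$ and $M/(q_*\epsilon\lambda_*)=\lambda_*/\epsilon^2$, which gives the second. ▲

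## 4.1 An Optimal Rule

**Theorem 3: Matching Upper Bound**

For $m\ge2$, let $\phi_G$ be the filter in eq. (5) with

$$q(G)=\min\left\{\tfrac12,\left(MG/L^2\right)^{\frac1{2m-1}}\right\},\qquad\lambda(G)=\sqrt{MG/q(G)}.$$

This rule has degree $m$ and satisfies $T\le CK_m$ on every problem.

**Proof**

We have $t_{m-1}=\sqrt{MG}\,q^{-(2m-1)/2}\ge L$, so Lemma 3 covers the whole spectrum. Both $q(G)$ and $\lambda(G)$ are non-decreasing. Assumption 2 therefore holds with $q_*=q(\epsilon)$ and

$$\lambda_*=\lambda(\epsilon)=\sqrt{M\epsilon}\,\max\left\{\sqrt2,\kappa^{1/(2m-1)}\right\}.$$

Moreover $\lambda_*\le\max\{\sqrt{2M\epsilon},(LM\epsilon)^{1/3}\}$, which tends to zero uniformly in $m$. The second bound of Theorem 2 applies. ▲

Theorems 1 and 3 with $m=2N$ prove eq. (4). Among rules, $\Theta(\log\kappa)$ nodes are therefore necessary and sufficient for the order $\Delta\sqrt M\epsilon^{-3/2}$. The optimal rule uses neither $\epsilon$ nor $\Delta$. With one node it reads

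$$x_{k+1}=x_k-\frac{\lambda_k}2\left(H_k^2+\lambda_k^2I\right)^{-1}g_k,\qquad\lambda_k=\max\left\{\sqrt{2M\|g_k\|},\ (LM\|g_k\|)^{1/3}\right\}.$$

## 4.2 A Single Random Node

The valley in Theorem 1 relies on a gap between nodes that stays in one place. Sampling the node removes that gap.

**Theorem 4: Randomized Quadrature**

Let $J=\lceil\log_2\kappa\rceil$ and $\lambda_k=\sqrt{JM\|g_k\|}$. At each iteration, independently take $j=0$ with probability $1/2$, and otherwise take $j$ uniform on $\{1,\dots,J\}$. Set $t=2^j\lambda_k$ and $s_k=-t(H_k^2+t^2I)^{-1}g_k$. Then, on every problem,

$$\mathbb ET\le C\Delta\sqrt{M\log\kappa}\;\epsilon^{-3/2}.$$

**Proof**

We verify Assumption 2 with $q_k=q_*=1/J$ and $\lambda_*=\sqrt{JM\epsilon}$. Part 1 holds because $t\ge\lambda_k$ and $2t|\mu|\le\mu^2+t^2$.

For $|\mu|\le\lambda_k$, the outcome $j=0$ gives $\mathbb E_k\phi_k(\mu)\ge1/(4\lambda_k)$. For $\lambda_k<|\mu|\le L\le2^J\lambda_k$, two possible values of $t$ lie within a factor 2 of $|\mu|$. Each has probability at least $1/(2J)$ and gives $|\mu|\phi_k(\mu)\ge2/5$. This proves part 2, and Theorem 2 applies. ▲

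# 5 Matrix-Free Computation

We now turn to the linear solver. Let the columns of $V$ be an orthonormal basis of $\operatorname{span}\{g,H^2g,\dots,H^{2r-2}g\}$. Define $\varphi$ by $\varphi(\mu^2)=\phi_{\|g\|}(\mu)$. The *Krylov step of dimension $r$* is

$$s=-V\varphi\left(V^TH^2V\right)V^Tg.\tag{12}$$

For eq. (3), this is the result of $r$ conjugate gradient steps from zero on each shifted system, in exact arithmetic. That is the solver of [Simpson and Becker, 2023]. It adapts to the spectrum, so it needs an example of its own.

**Theorem 5: Krylov Dimension**

For every rule, rational or not, and every $r\ge1$, there is a convex problem in at most $r+1$ dimensions on which eq. (12) has

$$T>\frac{L\Delta}{64\,r\,\epsilon^2}.$$

The proof is in Appendix A. A subspace of dimension $r$ thus improves on the complexity of gradient descent by at most a factor $\mathcal O(r)$. Even with exact quadrature, the order $\Delta\sqrt M\epsilon^{-3/2}$ requires $r=\Omega(\kappa)$.

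## 5.1 Total Hessian-Vector Products

One could try to do better by working with $H$ in place of $H^2$, by stopping adaptively, or by recycling subspaces. The next definition allows all three. Let $a_\lambda(\mu)$ be any one of

$$\sqrt{\mu^2+\lambda^2},\qquad|\mu|+\lambda,\qquad\max\{|\mu|,\lambda\}.$$

The first choice is R-SFN.

**Definition 2: Implementation**

An implementation with tolerance $\tau$ is a deterministic algorithm with unlimited memory and computation. At $x_k$ it receives $f(x_k)$ and $g_k$, and it may adaptively request products $H_jv$ for any $j\le k$. On every problem, and for every $k<T$, it returns a step with

$$\|a_{\lambda_k}(H_k)s_k+g_k\|\le\tau\|g_k\|,\qquad\lambda_k=\sqrt{M\|g_k\|}.\tag{13}$$

**Theorem 6: Hessian-Vector Complexity**

There is an absolute constant $\tau_0>0$ such that the following hold.

1. For every implementation with tolerance $\tau\le\tau_0$, there is a problem, of dimension growing as $\epsilon\to0$, on which it requests at least
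$$c\,\min\left\{L,(M^2\Delta)^{1/3}\right\}\Delta/\epsilon^2$$
products before reaching gradient norm $\epsilon$.
2. For each $\tau\in(0,1/2]$, some implementation requests at most $CL\Delta/(\tau\epsilon^2)$ products on every problem.

The proof is in Appendix B. For fixed $0<\tau\le\tau_0$, the bounds match in $\epsilon$. They match in all problem parameters when $\Delta\ge L^3/M^2$. In the hard problem the Hessian is the same matrix at every iterate counted, so infrequent Hessian updates give no saving on it.

# 6 Discussion

For deterministic rules driven by the gradient norm, degree $m$ corresponds exactly to the complexity exponent $(3m-1)/(2m-1)$. The sequence $2,\frac53,\frac85,\frac{11}7,\dots$ starts at gradient descent and tends to Cubic Newton. An optimal rule has geometrically spaced nodes. For fixed $N$, it must take polynomially shorter steps along flat directions than exact R-SFN does.

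These results have limits. Theorems 1 and 5 do not cover line searches or coefficients that depend on the history. Theorem 5 concerns subspaces built from $H^2$, and it leaves open the complexity of truncated Lanczos on $H$. Our rules also require bounds on $L$ and $M$.

The example for Theorem 6 keeps the iterates balanced along directions of strong negative curvature. It does not apply to the variant with negative curvature steps in [Simpson and Becker, 2026], and we do not know whether a randomized implementation can avoid the bound. We also do not know whether the factor $\sqrt{\log\kappa}$ in Theorem 4 is necessary.

# Appendices

## Appendix A

We use two standard facts about the Lanczos process, valid when the Krylov subspace has dimension $r$.

- The eigenvalues of $V^TH^2V$ are the zeros of the degree-$r$ orthogonal polynomial for the spectral measure of $(H^2,g)$.
- For every polynomial $p$ of degree less than $r$, we have $Vp(V^TH^2V)V^Tg=p(H^2)g$.

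Thus eq. (12) equals $-p(H^2)g$, where $p$ interpolates $\varphi$ at those zeros. We choose $p$ first, and then construct a gradient that produces it.

**Proof of Theorem 5**

Let $G=2\epsilon$, $\phi=\phi_G$ and $\psi(\mu)=\mu\phi(\mu)$. We may assume $64r\epsilon^2\le L\Delta$, since otherwise the claim is only that $T\ge1$. In one dimension the Krylov step is exact. By parts 1 and 2 of Lemma 1, we may therefore assume that $\phi(0)>4r/L$ and that $0<\psi<2$ on $(0,L]$.

Define a polynomial $p$ of degree $r-1$ through the odd Chebyshev polynomial:

$$\mu\,p(\mu^2)=2\sin\big((2r-1)\arcsin(\mu/L)\big).$$

Then $0<p(0)<4r/L$. Set $\mu_0=0$. For $1\le j\le r$, set $\mu_j=L\sin(\alpha_j/(2r-1))$, where $\alpha_j=(j-\frac12)\pi$ for odd $j$ and $\alpha_j=(j-1)\pi$ for even $j$. These points satisfy

$$L/(2r)\le\mu_1<\dots<\mu_r\le L,$$

and $\mu_jp(\mu_j^2)$ equals $2$ for odd $j$ and $0$ for even $j$.

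It follows that $\varphi-p$ has sign $(-1)^j$ at $\mu_j^2$, for $0\le j\le r$. Choose a zero $\theta_j\in(\mu_{j-1}^2,\mu_j^2)$ of $\varphi-p$ for each $1\le j\le r$. Let $Q(t)=\prod_j(t-\theta_j)$ and

$$w_j=\frac{A}{Q(\mu_j^2)\prod_{i\ne j}(\mu_j^2-\mu_i^2)},\qquad0\le j\le r.$$

Both factors in the denominator have sign $(-1)^{r-j}$. So the weights are positive for $A>0$, and we choose $A$ to make $\sum_jw_j=G^2$.

For any polynomial $u$ of degree less than $r$, the sum $\sum_jw_jQ(\mu_j^2)u(\mu_j^2)$ is $A$ times an $r$-th divided difference of $u$, and hence vanishes. Thus $Q$ is the degree-$r$ orthogonal polynomial for these weights.

Now take

$$f(z)=\Lambda(\sqrt{w_0}\,z_0)+\frac12\sum_{j=1}^r\mu_jz_j^2,$$

starting from $z_0=0$ and $z_j=\sqrt{w_j}/\mu_j$. This function is convex and satisfies the derivative bounds of Assumption 1. Its initial gap is at most $\Delta/2+G^2r/L\le\Delta$.

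While $\sqrt{w_0}z_0\ge-\Delta/4$, the Hessian is $\operatorname{diag}(\mu_0,\dots,\mu_r)$. If the squared coordinates of the gradient are the $w_j$, the step is $-p(H^2)g$. It multiplies each $z_j$ with $j\ge1$ by $1-\mu_jp(\mu_j^2)=\pm1$, so those squared coordinates are preserved. It lowers $\sqrt{w_0}z_0$ by $w_0p(0)\le4rG^2/L$.

By induction, $\|g_k\|=G$ for all $k\le L\Delta/(16rG^2)$. ▲

## Appendix B

We use only three properties of $a=a_\lambda$: it is 1-Lipschitz, $a(0)=\lambda$, and $a(\mu)\ge\max\{|\mu|,\lambda\}$. We begin with a single hard system.

**Lemma 6: Weakly Linked Chain**

Let $D$ be an integer with $1\le D\le b/(5\lambda)$. Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,2D$, with zero diagonal and

$$J_{01}=b/\sqrt D,\qquad J_{i,i+1}=b\quad(1\le i<2D).$$

If $\|a(J)v+e_0\|\le1/4$, where $e_0$ is the first coordinate vector, then $v_{2D}\ne0$.

**Proof**

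Define $z_0=1$ and $z_{2i}=(-1)^i/\sqrt D$ for $1\le i\le D$, with all odd entries zero. Then $Jz=0$ and $\|z\|^2=2$. Pairing the residual with $z$ gives $|\lambda\langle z,v\rangle+1|\le\sqrt2/4$. Hence $\lambda|\langle z,v\rangle|>1/2$.

Put $\rho_i=v_{2i}/z_{2i}$. For $0\le i<D$,

$$(Jv)_{2i+1}=(-1)^i\frac b{\sqrt D}(\rho_i-\rho_{i+1}).$$

Also $\|Jv\|\le\|a(J)v\|\le5/4$. If $\rho_D=0$, telescoping and Cauchy–Schwarz give $|\rho_i|\le5D/(4b)$ for every $i$. Then

$$|\langle z,v\rangle|=\Big|\sum_iz_{2i}^2\rho_i\Big|\le\frac{5D}{2b}\le\frac1{2\lambda},$$

which is a contradiction. ▲

**Proof of Theorem 6, part 1**

Let $\beta>0$ be a small absolute constant, and put $\tau_0=\beta/4$. Set

$$G=2\epsilon,\quad\lambda=\sqrt{MG},\quad\ell=G/\lambda,\quad L_0=\min\{L,(M^2\Delta)^{1/3}\},\quad b=\beta L_0,$$

$$D=\lfloor b/(5\lambda)\rfloor,\qquad K=\lfloor\Delta/(8G\ell)\rfloor.$$

For small $\epsilon$, both $D$ and $K$ are positive. We will force $2DK\ge cL_0\Delta/\epsilon^2$ products.

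*The oracle.* Write points as $x=(\xi,y)\in\mathbb R\times\mathbb R^{10DK}$, and let $x_0=0$. The Hessian at every iterate will be $\operatorname{diag}(0,B)$, where

$$B=\sum_{k=0}^{K-1}U_kJU_k^T,\qquad\|B\|\le2b.$$

Here $J$ is from Lemma 6, and $U_k$ has columns $u_{k,0},\dots,u_{k,2D}$. We choose the columns during the run. Each is a unit vector orthogonal to all earlier columns, and to the $y$-parts of all requested vectors and iterates seen so far. We stop once $2DK$ products have been requested, so the dimension always leaves room for this choice.

At the start of iteration $k<K$, the matrices $U_0,\dots,U_{k-1}$ are fixed. All later columns will be orthogonal to $y_k$, so $By_k$ and $a(B)y_k$ are already determined. We choose $u_{k,0}$ and report

$$f(x_k)=-G\xi_k+\tfrac12\langle By_k,y_k\rangle,\qquad g_k=\left(-\sqrt{G^2-\|h_k\|^2},\ h_k\right),$$

where $h_k=\beta Gu_{k,0}+a(B)y_k$.

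At the $i$-th request of this iteration, for $i\le2D$, we choose $u_{k,i}$. Since $J$ is tridiagonal, the answer involves only the columns chosen so far. Requests beyond the first $2D$ need no new columns. After the step is returned, we choose any remaining columns of $U_k$.

We maintain the following conditions for all iterates produced so far:

$$\|a(B)y_j\|\le2\beta G,\qquad\ell/2\le\xi_{j+1}-\xi_j\le2\ell.\tag{14}$$

They hold at the start. They imply $\|h_k\|\le3\beta G$, so $g_k$ is well defined and has norm $G$.

*Consistency.* Suppose eq. (14) holds up to $x_k$, and complete the columns in any permitted way. Fix a smooth radial function $\vartheta$ with values in $[0,1]$, equal to 1 on the ball of radius $1/2$ and zero outside the unit ball. Its first three derivatives have bounds independent of the dimension. With $R=L_0/M$ and $c_j=g_j-(-G,By_j)$, define

$$f(x)=\Lambda(-G\xi)+\tfrac12\langle By,y\rangle\,\vartheta(y/R)+\sum_{j=0}^k\langle c_j,x-x_j\rangle\,\vartheta\left(\frac{4(x-x_j)}\ell\right).$$

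By eq. (14), $\|c_j\|\le8\beta G$, and the supports of the summands have disjoint interiors. The three terms obey the following bounds.

| Term | Lower bound | Second derivative | Third derivative |
|---|---|---|---|
| First | $-\Delta/2$ | $CG^2/\Delta$ | $CG^3/\Delta^2$ |
| Second | $-bR^2\ge-\beta\Delta$ | $Cb\le C\beta L$ | $Cb/R=C\beta M$ |
| Sum | $-2\beta G\ell$ | $C\beta G/\ell=C\beta\lambda$ | $C\beta G/\ell^2=C\beta M$ |

Since $f(0)=0$, Assumption 1 holds for small $\beta$ and $\epsilon$.

Moreover $G\xi_j\le2KG\ell\le\Delta/4$ and $\|y_j\|\le2\beta\ell<R/2$. So at each $x_j$, this function has the reported value, gradient and Hessian. The transcript is therefore a run on a valid problem, and the step returned at iteration $k$ must satisfy eq. (13).

*The cost of a step.* The $\xi$-part of eq. (13) gives $\ell/2\le\xi_{k+1}-\xi_k\le2\ell$. By the choice of $h_k$, its $y$-part gives

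$$\|a(B)y_{k+1}+\beta Gu_{k,0}\|\le\beta G/4.$$

Hence eq. (14) extends to $x_{k+1}$.

Multiply the last residual by $U_k^T$, and use $U_k^Ta(B)=a(J)U_k^T$. Lemma 6, applied to $v=U_k^Ty_{k+1}/(\beta G)$, shows that $\langle u_{k,2D},y_{k+1}\rangle\ne0$. Had fewer than $2D$ products been requested in this iteration, $u_{k,2D}$ would have been chosen orthogonal to $y_{k+1}$.

So each of the first $K$ iterations costs at least $2D$ products. The total reaches $2DK$ while every gradient still has norm $2\epsilon$. ▲

**Proof of Theorem 6, part 2**

For each $D\ge1$ there is an even, non-negative trigonometric polynomial $W$ of degree at most $D$ with

$$\int_{-\pi}^\pi W(t)\,dt=1,\qquad\int_{-\pi}^\pi|t|\,W(t)\,dt\le C/D.$$

This is the Jackson kernel [DeVore and Lorentz, 1993, Chapter 7].

Fix $k<T$, and let $a=a_{\lambda_k}$ and $F(\theta)=1/a(L\cos\theta)$. Since $a$ is 1-Lipschitz and $a\ge\lambda_k\ge\sqrt{M\epsilon}$,

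$$|F(\theta-t)-F(\theta)|\le\kappa|t|F(\theta).$$

The convolution $W*F$ equals $\tilde p(L\cos\theta)$ for a polynomial $\tilde p$ of degree at most $D$. It satisfies $|a\tilde p-1|\le C\kappa/D$ on $[-L,L]$. Take $D=\lceil2C\kappa/\tau\rceil$ and $p=\tilde p/(1+\tau/2)$. Then

$$1-\tau\le a(\mu)p(\mu)\le1\qquad\text{for }|\mu|\le L.$$

The step $s_k=-p(H_k)g_k$ satisfies eq. (13) and costs at most $D$ products. Because $\max\{|\mu|,\lambda_k\}\le a(\mu)\le2\max\{|\mu|,\lambda_k\}$ and $\tau\le1/2$, Assumption 2 holds with $q_k=q_*=1$ and $\lambda_*=\sqrt{M\epsilon}$. Theorem 2 gives $T\le C\Delta\sqrt M\epsilon^{-3/2}$. The total number of products is at most $DT\le CL\Delta/(\tau\epsilon^2)$. ▲
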